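# BOOTSTRAP AND RANDOMIZATION TESTS BEYOND THE CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

Tests of Kolmogorov–Smirnov type can be calibrated by the bootstrap or by randomization. For a fixed Vapnik–Červonenkis class of sets, both methods are known to reproduce the null distribution. We determine how far this extends for randomization, without using any Gaussian approximation. A uniform law of large numbers suffices for consistency in the Lévy metric. If the class has dimension $v$ and the variances are bounded below, consistency is uniform when $v=o(n^{1/2})$. For tests of independence, of homogeneity and for a change point, the permutation p-value is within $O(v/n^{1/2})$, in mean, of the p-value computed from the true null distribution. No estimate of the null distribution has a smaller order of error in the worst case. The bootstrap test, in contrast, can reject a true hypothesis with probability tending to one as soon as $v/n^{1/3}\to\infty$.

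**Key Words:** bootstrap, randomization tests, Vapnik–Červonenkis classes, Glivenko–Cantelli classes, anti-concentration, testing independence, testing equality of distributions.

## SECTION 1. INTRODUCTION

This paper asks when, and how accurately, the randomization distribution of a nonparametric test statistic reproduces its true null distribution. Romano (1987) studied supremum statistics over a fixed Vapnik–Červonenkis (V.C.) class and showed that the randomization, bootstrap and null distributions have a common limit. In that setting, the advantage of randomization is its exact level. We show that the two methods separate when the class is large, and that randomization then attains the best possible accuracy.

The testing problem is the following. Observations $X_1,\dots,X_n$ with values in a space $S$ are drawn from $P$, and the null hypothesis is $\tau P=P$ for a given mapping $\tau$. With $\hat P_n$ the empirical measure and $\mathcal V$ a class of sets, one rejects for large values of

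$$T_n=n^{1/2}\,\delta_{\mathcal V}(\hat P_n,\tau\hat P_n),\qquad \delta_{\mathcal V}(P,Q)=\sup_{V\in\mathcal V}|P(V)-Q(V)|. \tag{1.1}$$

**Example 1, Testing Independence.** The observations are pairs $(X_i,Y_i)$, the measure $\tau P$ is the product of the marginals of $P$, and $\mathcal V$ consists of rectangles $A\times B$. If $A$ and $B$ range over half-spaces, the V.C. dimension grows with the number of variables. If they range over convex sets, it is infinite, and in general the central limit theorem fails.

### 1.1 Bootstrap Test

For $P$ in the null hypothesis, let $J_n(t)=J_n(t,P)$ be the probability that $T_n\ge t$. A statistician who knew $P$ would report the p-value $p_n=J_n(T_n)$, and would use the test $\phi^0_{n,\alpha}$ which rejects for large $T_n$ and has exact level $\alpha$ under $P$. We call this the *ideal test*. The bootstrap test imitates it by using $J_n(\cdot,\tau\hat P_n)$.

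### 1.2 Randomization Test

Suppose the null hypothesis makes the law of the sample invariant under a compact group $G_n$. Apply a uniformly distributed element of $G_n$ to the sample, and write $P_*$ and $E_*$ for probability and expectation over this element, the data being fixed. The randomization distribution is

$$R_n(t)=P_*\{T_n\ge t\}.$$

The randomization p-value is $\hat p_n=R_n(T_n)$, with $T_n$ the observed value. The randomization test $\phi_{n,\alpha}$ rejects for large $T_n$ and has conditional level exactly $\alpha$ on each orbit.

Exactness does not imply that this test resembles the ideal test, or that it has similar power. For that, $R_n$ must be close to $J_n$. Our results on this question are as follows.

(i) The Lévy distance between $R_n$ and $J_n$ tends to zero whenever $\delta_{\mathcal V}(\hat P_n,\tau\hat P_n)\to0$. In the two-sample problem, consistency for all $P$ is equivalent to the Glivenko–Cantelli property for all $P$.

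(ii) Suppose $\mathcal V$ has dimension $v=o(n^{1/2})$ and the variances are bounded below. Then $R_n-J_n\to0$ uniformly, and the randomization and ideal tests agree with probability tending to one.

(iii) The main result, Proposition 2.4, gives the rate. For permutation tests over classes of sets, under the same condition on the variances,

$$E\int|R_n(t)-J_n(t)|\,J_n(dt)+E|\hat p_n-p_n|\le C\,\frac{v}{n^{1/2}}, \tag{1.2}$$

where $J_n(dt)$ denotes the law of $T_n$. There is no logarithmic factor. No estimate of $J_n$ makes the first term of smaller order in the worst case, so the range in (ii) is also the best possible.

(iv) The bootstrap test can have limiting level one when $v/n^{1/3}\to\infty$. It can also have limiting level one for a fixed distribution and a fixed Glivenko–Cantelli class.

The general results are stated in section 2 and applied in section 3. Section 4 contains the negative results, and section 5 the proofs.

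The comparison of a randomization test with its ideal counterpart goes back to Hoeffding (1952). Supremum statistics were treated by Bickel (1969) and Romano (1987), and for Donsker classes by Præstgaard (1995) and Dobler (2019). For other statistics see Janssen and Pauls (2003) and Chung and Romano (2013). These arguments identify a limit law. For the bootstrapped empirical process, convergence to a Gaussian limit is equivalent to the central limit theorem (Giné and Zinn, 1990), which may be contrasted with (i).

For growing classes one can use high-dimensional Gaussian approximation; see Chernozhukov, Chetverikov, Kato and Koike (2022), who include randomization tests, and Lopes and Masini (2026). Its sharp form is due to Chernozhukov, Chetverikov, Kato and Koike (2026). For the maximum of $p$ bounded averages the worst-case error is of order $(\log p)^{3/2}/n^{1/2}$. Since $v$ corresponds to $\log p$, that route ends at $v=n^{1/3}$.

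Concentration inequalities need no such restriction (Arlot, Blanchard and Roquain, 2010; Kim, Balakrishnan and Wasserman, 2022; Maillard and Saumard, 2026). They bound critical values and power, but do not give $R_n-J_n\to0$. Our approach starts from the identity $ER_n(t)=J_n(t)$, and measures directly the effect of each observation on $R_n$.

## SECTION 2. GENERAL RESULTS

All classes below are countable and consist of measurable functions with values in $[0,1]$. Sets are identified with their indicators. The classes, spaces and distributions may all depend on $n$. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise, and $|w|$ is the Euclidean norm. Two designs are considered.

**Design I (invariance).** A compact metrizable group $G$ acts measurably on $S$, the $X_i$ are i.i.d. with a $G$-invariant law $P$, and $G_n=G^n$. For $f$ in a class $\mathcal F$, put $\tilde f(x)=f(x)-\int f(gx)\,dg$, and let

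$$T_n=n^{-1/2}\sup_f\Big|\sum_{i=1}^n\tilde f(X_i)\Big|,\qquad \sigma^2(f)=\int\tilde f^2\,dP. \tag{2.1}$$

**Design II (permutation).** The $X_i$ are i.i.d. with law $P$. The variables $Y_1,\dots,Y_n$ are independent of each other and of the $X_i$. They need not be identically distributed and may be constants; $\bar Q$ denotes their average law. The group $G_n$ permutes the $X_i$. For $a$ in a class $\mathcal A$ and $b$ in a class $\mathcal B$, write $a_i=a(X_i)$ and $b_i=b(Y_i)$, with averages $\bar a$ and $\bar b$. Let

$$T_n=n^{-1/2}\sup_{(a,b)}\Big|\sum_{i=1}^n(a_i-\bar a)(b_i-\bar b)\Big|,\qquad \sigma^2(a,b)=\operatorname{Var}_P(a)\operatorname{Var}_{\bar Q}(b). \tag{2.2}$$

The supremum may range over any subset of $\mathcal A\times\mathcal B$.

The size of a class is measured as follows.

**Condition A.** There is a number $v\ge1$ such that each class in the design satisfies

$$E\sup_f\Big|\sum_{i=1}^n w_i\varepsilon_if(z_i)\Big|\le C_0v^{1/2}|w|$$

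for all points $z_i$ and all $w\in\mathbb R^n$. Here the $\varepsilon_i$ are independent random signs.

The absolute constant $C_0$ is chosen so that Condition A holds for every class of sets of V.C. dimension at most $v$, and for every class of at most $2^v$ functions. This is possible by Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

**Proposition 2.1.** *In either design, let $\psi$ be convex, nondecreasing and 1-Lipschitz. Then*

$$\operatorname{Var}\big[E_*\psi(T_n)\big]\le Cn^{-1/2}E\,T_n. \tag{2.3}$$

*If Condition A holds, then also*

$$\operatorname{Var}\big[E_*\psi(T_n)\big]\le Cv/n. \tag{2.4}$$

**Remark 2.1.** For sign changes and $\psi(t)=t$, (2.3) is the known variance bound for conditional Rademacher averages (Boucheron, Lugosi and Massart, 2013, chapter 3). See Maillard and Saumard (2026) for related results with exchangeable weights. Under Condition A, (2.3) gives only $C(v/n)^{1/2}$. The stronger bound (2.4) is what reaches beyond $v=n^{1/3}$.

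The first consequence requires no condition on dimension or variances.

**Proposition 2.2.** *In either design, suppose $n^{-1/2}T_n\to0$ in probability. Then the Lévy distance between $R_n$ and $J_n$ tends to zero in probability.*

The law of $T_n$ may concentrate on a shrinking interval, so more is needed to compare the tests. We use the assumption customary in high-dimensional central limit theorems.

**Condition B.** All the variances in (2.1) or (2.2) are at least $\sigma^2>0$.

**Proposition 2.3.** *In either design, assume Conditions A and B, and put $\epsilon_n=C\sigma^{-2}(v^2/n)^{1/4}$. For all $t$ and $\alpha$,*

$$E|R_n(t)-J_n(t)|\le\epsilon_n,\qquad E|\phi_{n,\alpha}-\phi^0_{n,\alpha}|\le\epsilon_n. \tag{2.5}$$

*If $\epsilon_n\to0$, then $\sup_t|R_n(t)-J_n(t)|\to0$ in probability.*

**Remark 2.2.** When $\epsilon_n\to0$, the difference in the powers of the two tests tends to zero against contiguous alternatives. In Design I, contiguity is not needed for the following comparison. Under any $Q$, the orbit of the sample has the same law as under the group average $P=\tau Q$. Suppose this $P$ satisfies Condition B, and put $\delta=\epsilon_n^{1/2}$. Markov's inequality for the conditional levels of the ideal tests then gives

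$$\phi^0_{n,\alpha-\delta}\le\phi_{n,\alpha}\le\phi^0_{n,\alpha+\delta}$$

with probability at least $1-2\delta$ under $Q$.

For permutation tests over classes of sets, the exact order of the error can be found. For a function $F$, put

$$\Delta(F,J_n)=\int|F(t)-J_n(t)|\,J_n(dt).$$

**Proposition 2.4.** *In Design II, suppose $\mathcal A$ and $\mathcal B$ consist of indicators and Conditions A and B hold. Then*

$$E\,\Delta(R_n,J_n)+E|\hat p_n-p_n|\le C_\sigma\,\frac v{n^{1/2}}, \tag{2.6}$$

*where $C_\sigma$ depends only on $\sigma$.*

**Remark 2.3.** Condition B matters only where the supremum is attained. Suppose that, except with probability $\eta$, $T_n$ equals the statistic of a subclass satisfying Condition B. Passing to the subclass changes $J_n$, and on average $R_n$, by at most $\eta$ in total variation. Hence (2.5) and (2.6) remain true with $C\eta$ added.

**Remark 2.4.** The quantity $E|\hat p_n-p_n|$ is the probability that the two p-values lead to different decisions, averaged over the level $\alpha$. The bound (2.5) holds at each level, and it tends to zero in the best possible range of $v$. We do not claim that its exponent $1/4$ is optimal.

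## SECTION 3. EXAMPLES

We go through the five problems treated by Romano (1987).

**Example 1, Testing Independence, continued.** With two components, (1.1) is (2.2) with $a=1_A$, $b=1_B$ and i.i.d. $Y_i$. Proposition 2.2 applies whenever the rectangles form a Glivenko–Cantelli class. Proposition 2.4 applies when $A$ and $B$ range over classes of dimension at most $v$ and have probabilities in $[\delta,1-\delta]$. The constant then depends only on $\delta$.

**Example 2, Testing for Rotational Invariance.** This is Design I with $G$ the orthogonal group of $\mathbb R^p$. The sets need not be products in polar coordinates. For a class of half-spaces satisfying Condition B, the randomization and ideal tests are equivalent when $p=o(n^{1/2})$.

**Example 3, Testing for Exchangeability.** This is Design I with $G$ permuting the $d$ components of an observation, and $\tau P$ the average of the permuted laws. None of the bounds depends on $d$.

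**Example 4, Testing for Homogeneity.** Let $Y_i$ be the number of the sample containing $X_i$, and let $\mathcal B$ consist of the indicators of the $k$ samples. If the $j$th sample has size $n_j$ and empirical measure $\hat P_{n,j}$, then (2.2) becomes

$$T_n=n^{1/2}\max_j\,(n_j/n)\,\delta_{\mathcal V}(\hat P_{n,j},\hat P_n).$$

One may also let $\mathcal A$ be the coordinate functions on $[0,1]^p$, which gives the maximum statistic of multiple testing. Meinshausen, Maathuis and Bühlmann (2011) compare permutation and ideal critical values in multiple testing under block independence. Under Condition B, Proposition 2.3 allows arbitrary dependence among the coordinates, provided $\log p=o(n^{1/2})$.

By *the two-sample problem* we mean the case $k=2$ and $n_1=n_2=n/2$. Here $T_n=M/(2n^{1/2})$, where $M$ is the largest absolute difference, over $V\in\mathcal V$, between the numbers of observations from the two samples that fall in $V$.

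**Proposition 3.1.** *In the two-sample problem with a fixed countable class $\mathcal V$, the following are equivalent.*

*(a) For every $P$, the Lévy distance between $R_n$ and $J_n$ tends to zero in probability.*

*(b) For every $P$, $\delta_{\mathcal V}(\hat P_n,P)\to0$ in probability.*

**Example 5, Testing for a Change Point.** Take $Y_i=i$, and let $\mathcal B$ consist of the indicators of $\{1,\dots,j\}$ for $\delta n\le j\le(1-\delta)n$. Then (2.2) is the maximum over $j$ of $n^{-3/2}j(n-j)$ times the distance between the empirical measures before and after time $j$. All four propositions of section 2 apply. Other weights, including Romano's $[j(n-j)/n]^{1/2}$ on this range of $j$, are obtained up to a common factor by multiplying each $b$ by a constant. Propositions 2.1–2.3 continue to apply.

## SECTION 4. LIMITS OF APPROXIMATIONS TO NULL DISTRIBUTIONS

Both results of this section concern the two-sample problem. The first shows that no method improves on Proposition 2.4.

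**Proposition 4.1.** *Suppose $v$ and the even integer $n$ exceed a certain absolute constant. Then there are a finite class $\mathcal V$ of V.C. dimension at most $v$, and laws $P_0,P_1$ giving each of its sets probability in $[1/3,2/3]$, such that every estimate $F_n$ based on the data satisfies*

$$\max_{r=0,1}E_{P_r}\Delta\big(F_n,J_n(\cdot,P_r)\big)\ge c\min\{1,\,v/n^{1/2}\}.$$

Thus the minimax error in estimating the null distribution is of order $\min\{1,v/n^{1/2}\}$, and the permutation distribution attains it. Since $\Delta$ is at most the supremum distance, the condition $v=o(n^{1/2})$ in Proposition 2.3 cannot be relaxed.

The bootstrap draws both samples with replacement from the pooled data. It fails much earlier.

**Proposition 4.2.** *In each of the following cases, the bootstrap p-value tends to zero in probability under the null hypothesis.*

*(a) Given any $v_n$ with $v_n/n^{1/3}\to\infty$, take suitable laws and finite classes. The classes have V.C. dimension at most $\min\{v_n,n^{2/5}\}$, and all their sets have probability in $[1/3,2/3]$.*

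*(b) Take $\mathcal V$ to be the finite sets of positive integers, and $P\{j\}$ proportional to $j^{-s}$, where $1<s<2$.*

In case (a), the randomization test is equivalent to the ideal test by Proposition 2.3. In case (b), the statistic is based on the total variation distance between two samples from a Zipf law, and Proposition 2.2 applies by Scheffé's theorem.

## SECTION 5. PROOFS

We work with unnormalized sums. Let $W$ be the process inside the supremum in (2.1) or (2.2), computed from the randomized sample. Let $\|\cdot\|$ be the supremum norm and $U=\|W\|$, so that $U/n^{1/2}$ is the randomized value of $T_n$. In Design I, $W=\sum_i\tilde f(g_iX_i)$ with independent uniform $g_i$. In Design II, for a uniform permutation $\pi$,

$$W=W_\pi=\sum_ic_{i\pi(i)},\qquad c_{il}=(a_i-\bar a)(b_l-\bar b).$$

The rows and columns of $(c_{il})$ sum to zero.

**Lemma 5.1.** *Condition A is preserved, with $v$ replaced by $Cv$, on adjoining the constant 1 and the functions $1-f$, and on forming the products of functions from two classes. Under Condition A:*

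*(a) For independent $Z_i$, $\ E\sup_f\big|\sum_iw_i[f(Z_i)-Ef(Z_i)]\big|^2\le Cv|w|^2$.*

*(b) In Design II, $\ E_*\sup_{a,b}\big|\sum_iw_ia_i(b_{\pi(i)}-\bar b)\big|^2\le Cv|w|^2$. The same holds with $1-a_i$ or $a_i-\bar a$ in place of $a_i$.*

*In particular, $E_*U^2\le Cnv$ in both designs.*

**Proof of Lemma 5.1.** For products, use $2ff'=(f+f')^2-f^2-f'^2$ and the contraction principle. Part (a) follows from symmetrization and the Kahane–Khintchine inequality. For these tools see Ledoux and Talagrand (1991, chapters 4 and 6).

For (b), let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$. For each value $l$ that occurs, choose at random one $i$ with $I_i=l$ and set $\pi(i)=l$. Complete $\pi$ at random to a permutation. By symmetry, $\pi$ is uniform. Given $\pi$, the index $I_i$ equals $\pi(i)$ with probability $q=1-(1-1/n)^n$, and is otherwise uniform on the remaining values. Hence

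$$E[b_{I_i}-\bar b\mid\pi]=\frac{nq-1}{n-1}\,(b_{\pi(i)}-\bar b).$$

The factor equals $1-(1-1/n)^{n-1}\ge1/2$. Now use Jensen's inequality and apply (a), with the data fixed, to the points $(X_i,Y_{I_i})$ and the products $a(x)b(y)$. ∎

The next lemma describes the deletion of one observation. Define

$$\xi_i=\tilde f(g_iX_i)\ \text{ in Design I},\qquad \xi_i=c_{i\pi(i)}+W/n\ \text{ in Design II}.$$

**Lemma 5.2.** *(a) $W-\xi_i$ does not depend on $X_i$.*

*(b) $E_*\psi(\|W-\xi_i\|)\le E_*\psi(\|W\|)$ for every convex nondecreasing $\psi$.*

*(c) $\|\xi_i\|\le2$, and $\sum_i\xi_i$ is $W$ or $2W$.*

*(d) Under Condition A, $E_*\|\sum_iw_i\xi_i\|^2\le Cv|w|^2$.*

**Proof of Lemma 5.2.** In Design I the $\xi_i$ are independent and centered under $P_*$, so all four claims are immediate.

In Design II, $W-\xi_i=(1-1/n)W-c_{i\pi(i)}$. The coefficient of $a_i$ in each of these two terms is $(1-1/n)(b_{\pi(i)}-\bar b)$, which proves (a). Let $(i\,l)$ denote a transposition, or the identity if $l=i$. Since rows and columns sum to zero,

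$$\frac1n\sum_{l=1}^nW_{\pi\circ(i\,l)}=W+\frac1n\sum_{l=1}^n\big[c_{i\pi(l)}+c_{l\pi(i)}-c_{i\pi(i)}-c_{l\pi(l)}\big]=W-\xi_i. \tag{5.1}$$

Each $\pi\circ(i\,l)$ is uniform, so Jensen's inequality gives (b). Part (c) is clear. Part (d) follows from Lemma 5.1 and $|\sum_iw_i|\le n^{1/2}|w|$. ∎

Exchanging rows and columns gives the same lemma for the deletion of a $Y_l$.

**Proof of Proposition 2.1.** By rescaling, it is enough to show that $H=E_*\psi(U)$ has variance at most $CEU$, and at most $Cv$ under Condition A. Put

$$d_i=H-E_*\psi(\|W-\xi_i\|).$$

By Lemma 5.2, $0\le d_i\le2$, and $H-d_i$ does not depend on $X_i$. Let $w_i\ge0$ have sum $m>0$. Convexity and the Lipschitz property give

$$\sum_iw_i\big[\psi(\|W\|)-\psi(\|W-\xi_i\|)\big]\le m\Big[\psi(\|W\|)-\psi\Big(\Big\|W-\frac1m\sum_iw_i\xi_i\Big\|\Big)\Big]\le\Big\|\sum_iw_i\xi_i\Big\|.$$

Taking $w_i=1$ yields $\sum d_i^2\le2\sum d_i\le4E_*U$. We may also take $w_i=d_i$, because the $d_i$ are constants under $P_*$. By Lemma 5.2(d), this yields $|d|^2\le Cv^{1/2}|d|$, so $|d|^2\le Cv$.

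The same bounds hold for the deletion of the $Y_l$. The Efron–Stein inequality bounds $\operatorname{Var}H$ by the expected sum of the squares of all these differences. ∎

**Proof of Proposition 2.2.** For $h>0$, let

$$K(t)=h^{-1}E_*\big[(T_n-t)_+-(T_n-t-h)_+\big].$$

Then $R_n(t+h)\le K(t)\le R_n(t+)$, and $EK$ satisfies the same inequalities with $J_n$ in place of $R_n$. Since $n^{-1/2}T_n\le1$, its mean tends to zero. So (2.3) gives $\sup_t\operatorname{Var}K(t)\to0$ for fixed $h$.

Both $K$ and $EK$ decrease continuously from 1 to 0. Comparing them at points where $EK$ equals $1/m,\dots,(m-1)/m$, and then letting $m$ grow, shows that $\sup_t|K-EK|\to0$ in probability. Therefore, uniformly in $t$,

$$R_n(t+h)\le J_n(t)+o_P(1),\qquad J_n(t+h)\le R_n(t)+o_P(1).$$

Since $h$ is arbitrary, the result follows. ∎

We next bound the concentration function of $U$. Bounds of this form are due to Chernozhukov, Chetverikov and Kato (2015) for Gaussian maxima, and to O'Donnell, Servedio and Tan (2022) for polytopes in the discrete cube. The proof adapts to suprema the concentration argument of Stein's method, as used for a single permutation statistic by Chen and Fang (2015).

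**Lemma 5.3.** *Under Conditions A and B, for all $t$ and all $h\ge1$,*

$$P\{|U-t|\le h\}\le C\sigma^{-2}h\,(v/n)^{1/2}.$$

**Proof of Lemma 5.3.** By a monotone passage to the limit, we may assume the classes are finite. Choose an index and a sign at which $W$ equals $U$, and let $y_i$ be the value of $\xi_i$ at that index, with that sign. Then $|y_i|\le2$, $\sum y_i\le2U$ and $\|W-\xi_i\|\ge U-y_i$.

Let $\psi$ vanish near $-\infty$ and have second derivative $1_{[t-h-2,\,t+h+2]}$. Then

$$\psi(\|W-\xi_i\|)\ge\psi(U-y_i)\ge\psi(U)-\psi'(U)y_i+\tfrac12y_i^2\,1\{|U-t|\le h\}.$$

Take expectations, use Lemma 5.2(b), and sum over $i$. Since $0\le\psi'\le2h+4$,

$$E\Big[1\{|U-t|\le h\}\sum_iy_i^2\Big]\le4(2h+4)EU\le Ch(nv)^{1/2}.$$

It remains to show that $\sum y_i^2<n\sigma^2/2$ has probability at most $C\sigma^{-2}(v/n)^{1/2}$. Recall that the randomized sample has the same law as the original one.

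In Design I, symmetrization, contraction and desymmetrization give

$$E\sup_f\Big|\sum_i\tilde f(X_i)^2-n\sigma^2(f)\Big|\le CEU\le C(nv)^{1/2}.$$

In Design II, $\sum\xi_i^2=\sum c_{i\pi(i)}^2+3W^2/n$. The average $n^{-1}\sum c_{ii}^2$ is a fixed polynomial in the moments $n^{-1}\sum a_i^jb_i^k$ with $j,k\le2$. It equals $\sigma^2(a,b)$ when these moments are replaced by their expectations. By Lemma 5.1, its largest deviation from $\sigma^2(a,b)$ has mean at most $C(v/n)^{1/2}$.

Markov's inequality completes the proof in both designs. ∎

**Proof of Proposition 2.3.** Use the function $K$ from the proof of Proposition 2.2, with $h=n^{-1/4}$. By (2.4),

$$E|K(t)-EK(t)|\le Cv^{1/2}n^{-1/4}.$$

Moreover $K(t)\le R_n(t+)\le R_n(t)\le K(t-h)$. By Lemma 5.3,

$$E[K(t-h)-K(t)]\le P\{|T_n-t|\le h\}\le C\sigma^{-2}v^{1/2}n^{-1/4}.$$

This proves the first part of (2.5), both at $t$ and at $t+$. Uniform convergence follows by comparing the two monotone functions at finitely many quantiles of $J_n$.

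On a given orbit both tests are threshold functions of $T_n$, so one of them dominates the other. Hence

$$E|\phi_{n,\alpha}-\phi^0_{n,\alpha}|=E|\alpha-E_*\phi^0_{n,\alpha}|.$$

If $t$ is the ideal critical value, then $E_*\phi^0_{n,\alpha}-\alpha$ is a convex combination of $R_n(t)-J_n(t)$ and $R_n(t+)-J_n(t+)$. This proves the second part of (2.5). ∎

The main result needs a first-moment form of the Efron–Stein inequality. Inequalities of this kind and the interpolation used below are familiar; compare Bobkov and Götze (1999) and Ivanisvili, van Handel and Volberg (2020).

**Lemma 5.4.** *Let $H$ be a bounded function of a vector $Z$ with independent coordinates. For each $i$, let $H^{(i)}$ be a bounded function which does not depend on $Z_i$. Then*

$$E|H-EH|\le C\,E\Big[\sum_i(H-H^{(i)})^2\Big]^{1/2}.$$

**Proof of Lemma 5.4.** Let $F=\operatorname{sign}(H-EH)$. Obtain $Z^\rho$ by independently keeping each coordinate of $Z$ with probability $\rho$, and otherwise replacing it by an independent copy. Put

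$$\gamma_i=E[F(Z^\rho)\mid Z,\ i\text{ kept}]-E[F(Z^\rho)\mid Z,\ i\text{ replaced}].$$

The derivative of $E[F(Z^\rho)\mid Z]$ in $\rho$ is $\sum\gamma_i$, and $\gamma_i$ integrates to zero over $Z_i$. Therefore

$$E|H-EH|=\operatorname{Cov}(H,F)=\int_0^1E\sum_i(H-H^{(i)})\gamma_i\,d\rho.$$

Given $Z$, the standardized indicators of keeping the coordinates are orthonormal. Bessel's inequality gives $\rho(1-\rho)\sum\gamma_i^2\le1$. Apply the Cauchy–Schwarz inequality to the sum, and note that $[\rho(1-\rho)]^{-1/2}$ is integrable. ∎

**Proof of Proposition 2.4.** In this proof $C$ may depend on $\sigma$. We may assume that $v\le n^{1/2}$ and that $n$ is large. Let $\Omega$ be the event that

$$2\bar a(1-\bar a)\bar b(1-\bar b)\ge\sigma^2$$

for all pairs $(a,b)$ in the supremum. By Lemma 5.1 and the bounded differences inequality, $P(\Omega^c)\le e^{-n/C}$. In Steps 1–5 the data are fixed and lie in $\Omega$.

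An *index* is a triple $u=(s,a,b)$ with $s=\pm1$. We include the sign $s$ in $c_{il}(u)$, $W(u)$ and $\xi_i(u)$, so that $U=\max_uW(u)$. Enumerate the indices once and for all. "The maximizer" of a function of $u$ means the first one; it exists because our functions take finitely many values. Let $\hat u$ be the maximizer of $W$.

*Step 1. Transpositions.* Let $\gamma=(j\,k)$, with $j$ and $k$ independent and uniform on $\{1,\dots,n\}$. Replacing $\pi$ by $\pi\gamma$ changes $W(u)$ by

$$D(u)=s(a_j-a_k)(b_{\pi(k)}-b_{\pi(j)})\in\{-1,0,1\}.$$

Given $\pi$, the mean of $D(u)$ is $-2W(u)/n$. No value can increase by more than one, so

$$\text{if }D(\hat u)=1,\text{ the maximizer is unchanged and }U\text{ increases by }1. \tag{5.2}$$

A similar monotonicity underlies Kane's (2014) bound on the sensitivity of polytopes.

By the *independent scheme* we mean the law of $D$ when $\pi(j)$ and $\pi(k)$ are replaced by two further independent uniform elements. Let $p(u,u')$ be the probability, in this scheme, that $D(u)=D(u')=1$. By symmetry it is also the probability that both equal $-1$. On $\Omega$ we have $p(u,u)\ge\sigma^2$.

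Two indices divide the $X_i$ into four cells and the $Y_l$ into four cells. Let $U^\sharp$ be one plus the statistic $U$ computed for the classes of all such cells. Then $U\le U^\sharp$, a transposition changes $U^\sharp$ by at most one, and $E_*(U^\sharp)^2\le Cnv$ by Lemma 5.1.

The sixteen cell frequencies of the pairs $(X_j,Y_{\pi(j)})$ are within $U^\sharp/n$ of the products of their marginals. Hence, given $\pi$,

$$\text{the law of }(D(u),D(u'))\text{ is within }CU^\sharp/n\text{ of its law in the independent scheme} \tag{5.3}$$

in total variation. Discarding the transpositions which move a given $i$ changes probabilities by at most a further $2/n$.

Now call *allowed* either all transpositions, or all those fixing a given $i$. Let $u'$ be an index depending on $\pi$, and let $\Gamma\ge0$ be a function of $\pi$. Suppose that every allowed $\gamma$ with $D(\hat u)=D(u')=1$ leaves $u'$ unchanged and decreases $\Gamma$ by at most $\eta(\gamma)\ge0$. We claim that, for every real $y$,

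$$E_*\big[\Gamma\,p(\hat u,u')\,1\{y\le U<y+1\}\big]\le\frac CnE_*[\Gamma U^\sharp]+E\eta(\gamma). \tag{5.4}$$

To see this, let $p_\pm$ be the probability, given $\pi$, that $\gamma$ is allowed and $D(\hat u)=D(u')=\pm1$. The map $(\pi,\gamma)\mapsto(\pi\gamma,\gamma)$ preserves measure. By (5.2), it sends the event counted in $p_+$, with $U\ge y$, into the event counted in $p_-$, with $U\ge y+1$. Thus

$$E_*[\Gamma p_+1\{U\ge y\}]\le E_*[\Gamma p_-1\{U\ge y+1\}]+E\eta(\gamma).$$

By (5.3), both $p_+$ and $p_-$ are within $CU^\sharp/n$ of $p(\hat u,u')$, and (5.4) follows. In particular, the choice $u'=\hat u$, $\Gamma=1$ gives

$$P_*\{y\le U<y+1\}\le C(v/n)^{1/2}. \tag{5.5}$$

*Step 2. The effect of one observation.* Fix $t$, and put

$$g(y)=\min\{1,(y-t)_+\},\qquad H_t=E_*g(U),\qquad I=1\{|U-t|\le3\}.$$

Let $U_i=\|W-\xi_i\|$ and $d_i=H_t-E_*g(U_i)$. Let $\hat u_i$ be the maximizer of $W-\xi_i$, and define

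$$\Lambda_i=(W-\xi_i)(\hat u_i)-(W-\xi_i)(\hat u)=U_i-U+\xi_i(\hat u).$$

Then $0\le\Lambda_i\le4$ and $U_i=U-c_{i\pi(i)}(\hat u)-U/n+\Lambda_i$. The function $g$ is 1-Lipschitz and varies only on $[t,t+1]$, and $|U_i-U|\le2$. Therefore

$$\Big|d_i-E_*\big[g(U)-g(U-c_{i\pi(i)}(\hat u))\big]\Big|\le E_*[(\Lambda_i+U/n)I]. \tag{5.6}$$

Write $\hat u=(s,a,b)$. Any function of $b_{\pi(i)}\in\{0,1\}$ is affine, so

$$g(U)-g(U-c_{i\pi(i)}(\hat u))=\lambda_i\,(b_{\pi(i)}-\bar b)+\omega_{i,\hat u}(U), \tag{5.7}$$

where

$$\omega_{i,u}(y)=\frac1n\sum_l\big[g(y)-g(y-c_{il}(u))\big].$$

The slope $\lambda_i$ satisfies $|\lambda_i|\le I$, and it depends on $i$ only through $a_i\in\{0,1\}$. We treat the terms containing $\lambda_i$, $\omega_{i,\hat u}$ and $\Lambda_i$ in turn.

*Step 3. The term containing $\lambda_i$.* Let $e_i=E_*[\lambda_i(b_{\pi(i)}-\bar b)]$. For a unit vector $w$, we have $\sum w_ie_i\le E_*[\Gamma I]$, where

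$$\Gamma=\sup_{a,b}\Big\{\Big|\sum_iw_ia_i(b_{\pi(i)}-\bar b)\Big|+\Big|\sum_iw_i(1-a_i)(b_{\pi(i)}-\bar b)\Big|\Big\}.$$

By Lemma 5.1, $E_*\Gamma^2\le Cv$. The transposition $(j\,k)$ changes $\Gamma$ by at most $|w_j|+|w_k|$, which has mean at most $2n^{-1/2}$. Apply (5.4) with $u'=\hat u$ to seven unit intervals, and use the Cauchy–Schwarz inequality. This gives $E_*[\Gamma I]\le Cv/n^{1/2}$. Since $w$ was arbitrary,

$$|e|\le Cv/n^{1/2}. \tag{5.8}$$

*Step 4. The term containing $\omega$.* For all real $y$ and $z$,

$$\sum_{m\in\mathbb Z}[g(y+m)-g(y+m-z)]=z.$$

Since $\sum_lc_{il}=0$, the function $\omega_{i,u}$ sums to zero over every translate of $\mathbb Z$. It also vanishes outside $(t-1,t+2)$. Hence the function

$$\chi_u(y)=p(u,u)^{-1}\sum_{m\ge1}\omega_{i,u}(y-m)$$

is bounded by $C$, vanishes outside $[t,t+2]$, and satisfies

$$\omega_{i,u}(y)=p(u,u)[\chi_u(y+1)-\chi_u(y)].$$

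Given $\pi$, let $p_\pm$ be the probability that $D(\hat u)=\pm1$. Let $q$ be the probability that $D(\hat u)=-1$ and the maximizer changes. By (5.2), the map $(\pi,\gamma)\mapsto(\pi\gamma,\gamma)$ is a bijection from the event $D(\hat u)=1$ onto the event that $D(\hat u)=-1$ and the maximizer does not change. Consequently

$$E_*[\chi_{\hat u}(U+1)\,p_+]=E_*[\chi_{\hat u}(U)\,(p_--q)],\qquad E_*p_+=E_*(p_--q).$$

By (5.3), $p_\pm$ are within $CU^\sharp/n$ of $p(\hat u,\hat u)$. The two identities therefore give

$$|E_*\omega_{i,\hat u}(U)|\le CE_*[(U^\sharp/n+q)I],\qquad E_*q\le C(v/n)^{1/2}. \tag{5.9}$$

*Step 5. The term containing $\Lambda_i$.* Let $\mathcal T$ be the set of $\pi$ for which some index $u'$ satisfies

$$W(u')\ge U-4\quad\text{and}\quad p(\hat u,u')<\sigma^2/2.$$

Since $W(\hat u_i)\ge U-4$, we have

$$E_*[\Lambda_iI]\le Cs_i+4E_*[1_{\mathcal T}I],\qquad\text{where } s_i=E_*[\Lambda_i\,p(\hat u,\hat u_i)\,I]. \tag{5.10}$$

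We first bound the $s_i$. A transposition fixing $i$ changes $W-\xi_i$ by $(1-1/n)D$. If $D(\hat u)=D(\hat u_i)=1$, it therefore leaves $\hat u$, $\hat u_i$ and $\Lambda_i$ unchanged. So (5.4), with $\Gamma=\Lambda_i$ and $\eta=0$, gives

$$s_i\le CE_*[\Lambda_iU^\sharp]/n.$$

Let $\pi'=\pi\circ(i\,l)$ with $l$ uniform. By (5.1), $U_i\le E[U_{\pi'}\mid\pi]$. The pair $(\pi,\pi')$ is exchangeable, so

$$E_*[U^\sharp(U_i-U)]\le E[U^\sharp_\pi(U_{\pi'}-U_\pi)]=-\tfrac12E[(U^\sharp_{\pi'}-U^\sharp_\pi)(U_{\pi'}-U_\pi)]\le\tfrac12.$$

For a unit vector $w$ with nonnegative entries, Lemma 5.2(d) now gives

$$\sum_iw_iE_*[\Lambda_iU^\sharp]\le\tfrac12n^{1/2}+E_*\Big[U^\sharp\Big\|\sum_iw_i\xi_i\Big\|\Big]\le Cvn^{1/2}.$$

It follows that

$$\Big(\sum_is_i^2\Big)^{1/2}\le Cv/n^{1/2}. \tag{5.11}$$

Next we bound $P_*(\mathcal T)$. Let $\pi\in\mathcal T$, with $u'$ as in the definition. In the independent scheme, the event $D(u')>D(\hat u)$ has probability at least $p(\hat u,\hat u)-p(\hat u,u')>\sigma^2/2$.

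Apply five independent random transpositions to $\pi$, obtaining $\pi''$, and keep the indices $\hat u$ and $u'$ fixed. Suppose $U^\sharp\le n/C$ for a large enough $C$. By (5.3), with probability at least $(\sigma^2/4)^5$ each of the five increases $W(u')-W(\hat u)$ by at least one. In that case

$$U_{\pi''}-W_{\pi''}(\hat u)\ge1.$$

This difference is nonnegative for every $\pi$. Since $\pi''$ is uniform, its mean is $[1-(1-2/n)^5]E_*U$. Markov's inequality, applied to the difference and to $U^\sharp$, gives

$$P_*(\mathcal T)\le C(v/n)^{1/2}. \tag{5.12}$$

*Step 6. Conclusion.* Put $\Theta=U^\sharp/n+q+1_{\mathcal T}$, which depends on neither $i$ nor $t$. By (5.6)–(5.12), on $\Omega$,

$$|d|\le Cv/n^{1/2}+Cn^{1/2}E_*\big[\Theta\,1\{|U-t|\le3\}\big],\qquad E_*\Theta\le C(v/n)^{1/2}.$$

The same argument, with rows and columns exchanged, applies to the deletion of the $Y_l$. Off $\Omega$ we use $|d_i|\le1$. Lemmas 5.2(a) and 5.4 now give

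$$E|H_t-EH_t|\le Cv/n^{1/2}+r_t,\qquad\text{where } r_t\ge0\ \text{ and }\ \sum_{t\in\mathbb Z}r_t\le Cv^{1/2}.$$

If $t$ is an integer and $t-1\le y<t$, then $H_t\le P_*\{U\ge y\}\le H_{t-2}$. By Lemma 5.3, $E[H_{t-2}-H_t]\le C(v/n)^{1/2}$. Hence

$$E\big|P_*\{U\ge y\}-P\{U\ge y\}\big|\le Cv/n^{1/2}+r_t.$$

Integrate over $y$ with respect to the law of $U$. By Lemma 5.3, each interval $[t-1,t)$ has probability at most $C(v/n)^{1/2}$. The terms $r_t$ therefore contribute at most $Cv/n^{1/2}$ in total, which proves the bound for $E\Delta(R_n,J_n)$.

Finally, let $B=R_n-J_n$. Given the orbit, $T_n$ has law $R_n(dt)$, so

$$E|\hat p_n-p_n|=E\int|B(t)|\,R_n(dt).$$

Both laws are carried by a finite set $t_1<\dots<t_m$. Let $\nu_j$ be the difference of their masses at $t_j$. Apply Taylor's formula to $x|x|/2$ between $B(t_j)$ and $B(t_j)-\nu_j$, and sum over $j$. The increments telescope to zero, so

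$$\Big|\sum_j|B(t_j)|\,\nu_j\Big|\le\tfrac12\sum_j\nu_j^2.$$

By (5.5) and Lemma 5.3, the right side has mean at most $C(v/n)^{1/2}$. Thus $E|\hat p_n-p_n|$ differs from $E\Delta(R_n,J_n)$ by at most this amount. ∎

**Proof of Proposition 3.1.** Proposition 2.2 shows that (b) implies (a).

Suppose (b) fails for $P$. By the theorem of Talagrand (1987), there is then a set $A$ with $P(A)>0$ such that any finite number of independent observations from $P(\cdot\mid A)$ are almost surely distinct and shattered by $\mathcal V$. Sample from the equal mixture of $P(\cdot\mid A)$ and a point mass. Let $K$ be the number of observations from the first component.

Suppose a permutation places $K_1$ and $K_2$ of these in the two samples. By shattering, $M$ lies between $K_1$ and $K_2$, whichever sets contain the atom. Since $E_*(K_1-K_2)^2\le n$, the randomization distribution gives mass at least $15/16$ to the interval of radius 1 about $K/(4n^{1/2})$.

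Now $K$ is binomial with parameters $n$ and $1/2$. So $(K-n/2)/(4n^{1/2})$ is above $2$, and is below $-2$, each with probability bounded away from zero. Randomization distributions arising in these two cases are at Lévy distance at least $7/8$ from each other. They cannot both be close to $J_n$, so (a) fails. ∎

**Proof of Proposition 4.1.** *The example.* Let $k$ be a positive integer and $p=2^k$. A point of $S$ consists of signs $\zeta^1,\dots,\zeta^p$, a mark in $\{0,1\}$ and a label in $[0,1]$. These are independent. The signs are symmetric, the label is uniform, and the point is *marked* with probability $\theta$.

Let $\mathcal V$ consist of the symmetric differences $\{\zeta^j=1\}\triangle F$, where $j\le p$ and $F$ is a set of at most $k$ marked points. Each such set has probability $1/2$. The class picks out at most $2^k(6e)^k<2^{6k}$ subsets of any $6k$ points, so its dimension is less than $6k$.

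To make the class finite, replace $[0,1]$ by a finite set so large that the $n$ labels are distinct except with probability $n^{-2}$. This changes the law of $M$ by at most $n^{-2}$ and keeps the probabilities of the sets in $[1/3,2/3]$. It affects none of the estimates below, so we use continuous labels.

Let $K$ be the number of marked observations. If $K\le k$, the set $F$ can put each of them on the favorable side. Absorbing the sample number into the signs, we obtain

$$2M=K+\max_{j\le p}\Big|\sum_{i=1}^{n-K}\zeta_i^j\Big|,\qquad K\le k, \tag{5.13}$$

where the $\zeta_i^j$ are independent random signs, independent of $K$.

Let $M_\kappa$ be defined by (5.13) with $K=\kappa$, using one array of signs for all $\kappa$. Then $M_\kappa$ is an integer and $M_\kappa-M_{\kappa-1}\in\{0,1\}$. Put $G_\kappa(t)=P\{M_\kappa\ge t\}$ and $\beta=(k/n)^{1/2}$. Take $k$ to be the integer part of $\min\{v/6,\,c_0n^{1/2}\}$, where $c_0$ is small. By hypothesis we may assume $k$ is large. Lemma 5.3, applied to sign changes, shows that the atoms of $M_\kappa$ are at most $C\beta$.

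*A local lower bound.* We claim that, for $1\le\kappa\le k$ and integer $t$,

$$0.1\le G_\kappa(t)\le0.9\quad\text{implies}\quad P\{M_\kappa=t,\ M_{\kappa-1}=t-1\}\ge c\beta. \tag{5.14}$$

Put $N=n-\kappa$ and $x=t+n/2-\kappa$. Then $M_\kappa=t$ means that the largest majority count in the $p$ columns of $N$ signs is $x$. Since $G_\kappa(t)<1$, we have $x>N/2$.

Let $Z$ be binomial with parameters $N$ and $1/2$, and let $q(x)=P\{Z\ge x\}$. Then $G_\kappa(t)=1-(1-2q(x))^p$, and so $0.1\le2p\,q(x)\le3$. Hoeffding's inequality gives $x-x_0\le C(nk)^{1/2}$, where $x_0=\lfloor N/2\rfloor$. The sequence $q$ is log-concave and $q(x_0)\ge1/2$, so

$$\log\frac{q(x)}{q(x+1)}\ge\frac{\log[q(x_0)/q(x)]}{x-x_0}\ge c\beta.$$

Thus $P\{Z=x\}\ge c\beta q(x)$. The probability that one column has majority count $x$ and all others have less is

$$2p\,P\{Z=x\}(1-2q(x))^{p-1}\ge c\beta.$$

Given this event, one more row leaves the largest count unchanged with probability $1/2$. This proves (5.14).

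Let $\mathcal I$ be the set of integers $t$ with $1/4\le G_{\lfloor k/2\rfloor}(t)\le3/4$. By the bound on the atoms, $\mathcal I$ has at least $c/\beta$ elements. The same bound shows that, for $|\kappa-k/2|\le2k^{1/2}$, the function $G_\kappa$ differs from $G_{\lfloor k/2\rfloor}$ by at most $C\beta k^{1/2}\le Cc_0\le0.1$. For these $\kappa$ and all $t\in\mathcal I$, (5.14) gives

$$P\{M_\kappa=t\}\ge G_\kappa(t)-G_{\kappa-1}(t)\ge c\beta. \tag{5.15}$$

*Two laws.* Let $P_0$ and $P_1$ have $\theta=k/(2n)$ and $\theta=(k+k^{1/2})/(2n)$, respectively. Couple the two data sets so that the second is obtained by marking some further points of the first. Marking a point cannot decrease $M$. By Chebyshev's inequality, with probability at least $1/4$ the two counts satisfy

$$|K_0-k/2|\le k^{1/2},\qquad k^{1/2}/4\le K_1-K_0\le k^{1/2}.$$

Condition on the marks and use (5.15). For $t\in\mathcal I$ and $r=0,1$,

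$$P_r\{M=t\}\ge c\beta,\qquad P_1\{M\ge t\}-P_0\{M\ge t\}\ge c\beta k^{1/2}.$$

Summing over $\mathcal I$, we find that every function $F$ satisfies

$$\Delta(F,J_n(\cdot,P_0))+\Delta(F,J_n(\cdot,P_1))\ge c\beta k^{1/2}=ck/n^{1/2}.$$

The chi-squared divergence of $P_1$ from $P_0$ is at most $1/n$. By Pinsker's inequality, the total variation distance between $P_0^n$ and $P_1^n$ is at most $2^{-1/2}$. Take $F=F_n$ in the last display and integrate against the minimum of these two measures. ∎

**Proof of Proposition 4.2.** Let $M^*$ be the value of $M$ in a bootstrap sample. It suffices to show that $P\{M^*<M\}\to1$, the probability being over both the data and the resampling.

Let $\Pi$ and $\Pi'$ be independent Poisson variables with mean $\lambda/2$, and put $m(\lambda)=E|\Pi-\Pi'|$. Regard $\Pi-\Pi'$ as a simple random walk in continuous time $\lambda$. Then $m(0)=0$ and

$$m'(\lambda)=P\{\Pi=\Pi'\}=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos y)}\,dy.$$

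So $m$ is increasing, 1-Lipschitz and strictly concave, and $m(1)<1$.

(a) Use the preceding example, with $\theta=k/(2n)$ and $k$ the integer part of $\min\{v_n,n^{2/5}\}/6$. Then $K/k\to1/2$ in probability. Let $\bar\Phi$ be the normal tail function and define $z$ by $p\bar\Phi(z)=1$. Thus $z$ is of order $k^{1/2}$, which is $o(n^{1/4})$.

For a standardized sum of $N$ random signs, the ratio of the tail probability at $y$ to $\bar\Phi(y)$ tends to one when $0\le y=o(N^{1/4})$. This is Cramér's theorem with vanishing third cumulant (Petrov, 1975, chapter VIII). The columns in (5.13) are independent, so

$$2M=K+(n-K)^{1/2}\big[z+O_P(1/z)\big]=K+n^{1/2}z+o_P(k).$$

Here we used $(n/k)^{1/2}=o(k)$ and $k^{3/2}n^{-1/2}=o(k)$.

Let $w_i$ be the number of times observation $i$ is drawn into the first bootstrap sample, minus the number of times it is drawn into the second. Since $\sum w_i=0$,

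$$2M^*\le\sum_{i\text{ marked}}|w_i|+\max_j\Big|\sum_{i\text{ unmarked}}w_i\zeta_i^j\Big|.$$

The $w_i$ are exchangeable, and any two of them converge, with all moments, to independent copies of $\Pi-\Pi'$ with $\lambda=1$. So the first sum is $m(1)K+o_P(k)$.

The events that two given draws coincide are pairwise independent, which gives $|w|^2=n+O_P(n^{1/2})$. Pinelis (1994) proved that $P\{|\sum w_i\varepsilon_i|>y|w|\}\le C\bar\Phi(y)$ for all $w$ and all $y\ge0$. By a union bound, the maximum in the last display is at most

$$|w|\,[z+O_P(1/z)]=n^{1/2}z+o_P(k).$$

Hence $2M-2M^*\ge[1-m(1)]k/2-o_P(k)$, as required.

(b) Here $2M=\sum_j|N_j-N_j'|$, where $N_j$ and $N_j'$ count the value $j$ in the two samples. Adding or removing an observation changes $2M$ by at most one. Suppose the sampling law has masses $q_j$. Comparison with Poisson sample sizes gives

$$\Big|E(2M)-\sum_jm(nq_j)\Big|\le Cn^{1/2},$$

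and the Efron–Stein inequality gives $\operatorname{Var}(M)\le Cn$.

Apply this to $P$ and to the pooled empirical measure. With $\lambda_j=nP\{j\}$,

$$2M=\sum_jm(\lambda_j)+O_P(n^{1/2}),\qquad 2M^*=\sum_jm(N_j+N_j')+O_P(n^{1/2}).$$

The last sum also changes by at most one when an observation is added or removed. So it equals $\sum_jEm(\Pi_j)+O_P(n^{1/2})$, where $\Pi_j$ is Poisson with mean $\lambda_j$.

By strict concavity, $m(\lambda_j)-Em(\Pi_j)$ is nonnegative for all $j$, and is at least $c$ when $1\le\lambda_j\le2$. The number of such $j$ is of order $n^{1/s}$, and $n^{1/s}/n^{1/2}\to\infty$. Hence $P\{M^*<M\}\to1$. ∎
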